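# The Price of Monotonicity: Sharp Limits on Safe Policy Learning from Deterministic Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk assessment instruments are usually deterministic and monotone: a worse record never earns a more lenient recommendation. Improving such an instrument from its own data requires extrapolation under an outcome model. We ask how informative a monotone rule can be made. With $p$ independent ordinal risk factors and interactions up to order $d$, we find two thresholds. The best monotone binary rule matches a randomized experiment for evaluating policies if and only if $d=o(p^{1/2})$. It does so for recovering the outcome model if and only if $d=o(p^{1/3})$. Beyond these thresholds, and up to $d$ of order $p$, the respective variance inflation factors are $\exp\{\Theta(d^2/p)\}$ and $\exp\{\Theta(\sqrt{d^3/p})\}$. A single rule attains both rates. It comes from a method for removing the randomness from a stochastic policy while preserving monotonicity. In contrast, every point-based score incurs a factor exponential in $d$.

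## 1 Introduction

Rules that guide decisions about liberty, health, or public benefits are expected to be consistent. Identical cases should receive the same recommendation, and a case that is worse in every respect should not be treated more leniently. The first requirement makes a rule deterministic, and the second makes it monotone. Both affect what can later be learned from the rule's track record.

Ben-Michael, Greiner, Imai, and Jiang (2021) show how to improve a deterministic rule safely, by extrapolating within a model class and maximizing the worst-case value. They apply this method to a pre-trial instrument built from point-based scores and a monotone decision matrix. An additive model is informative about the instrument's binary flag. Little can be learned once pairwise interactions are allowed, or about its six-level scores. The authors attribute this largely to the structure of the rules.

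This finding raises a question of design. Could another monotone rule have been as informative as a randomized experiment, and for how rich a model? We formalize the question through two variance inflation factors, one for policy values and one for the outcome model. The first determines the worst-case optimality gap of safe policy learning (Section 2).

We bound both factors from below for every monotone rule, and construct a rule that matches both bounds up to constants in the exponents (Section 3). Determinism alone is asymptotically free for interactions of order proportional to the number of risk factors $p$. Monotonicity lowers this limit to $p^{1/2}$ for policy values and to $p^{1/3}$ for the outcome model. Point systems keep the cost bounded only for interactions of bounded order (Section 4).

These results assume independent risk factors and are most informative when there are many of them. The optimal rule is also far more complex than a point system. We return to these limitations in Section 5. All proofs are in Appendix B.

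## 2 Policy Learning from a Monotone Baseline

### 2.1 Notation and setup

The risk factors $X=(X_1,\dots,X_p)$ are independent. Each $X_j$ takes values in $\{0,\dots,r_j\}$ with $r_j\ge1$, and each of its levels has probability at least $\nu>0$. There are $K\ge2$ ordered actions, $\mathcal A=\{0,\dots,K-1\}$. A policy $\pi$ maps risk factors to actions, and we write $\pi(x,a)=\mathbf 1\{\pi(x)=a\}$. It is *monotone* if $\pi(x)\le\pi(y)$ whenever $x\le y$ coordinatewise.

We observe $n$ independent cases that received the action $A=\tilde\pi(X)$ from a baseline policy $\tilde\pi$. The outcome $Y=Y(A)$ is binary, and $m^*(a,x)=\mathbb E[Y(a)\mid X=x]$. Given known action costs $c(a)$, the value of $\pi$ under a model $m$ is
$$V(\pi,m)=\mathbb E[m(\pi(X),X)+c(\pi(X))].$$
We write $V(\pi)=V(\pi,m^*)$, and let $\pi^*$ maximize this over a policy class $\Pi$.

For $1\le d\le p$, let $\mathcal Q_d$ be the span of all functions of at most $d$ risk factors. The model class is
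$$\mathcal F_d=\{m: m(a,\cdot)\in\mathcal Q_d\text{ for all }a\in\mathcal A\}.$$
Additive and second-order models correspond to $d=1$ and $d=2$. For binary factors, $\mathcal Q_d$ consists of the polynomials of degree at most $d$.

### 2.2 Measuring the cost of extrapolation

The data are informative about a model only at the actions the baseline takes. Define $\|m\|_{\tilde\pi}^2=\mathbb E[m(\tilde\pi(X),X)^2]$. The *value inflation* $\kappa^V_d(\tilde\pi)$ and *model inflation* $\kappa^M_d(\tilde\pi)$ are the smallest constants such that
$$\{\mathbb E[m(\pi(X),X)]\}^2\le\kappa_d^V\|m\|_{\tilde\pi}^2,\qquad \mathbb E[m(a,X)^2]\le\kappa_d^M\|m\|_{\tilde\pi}^2\tag{1}$$
for all $m\in\mathcal F_d$, all policies $\pi$, and all actions $a$. They are infinite exactly when some nonzero $m\in\mathcal F_d$ has $\|m\|_{\tilde\pi}=0$, that is, when the model is not identified. They are worst-case versions of the restricted chi-square divergence (Duan et al., 2020) and the relative condition number (Agarwal et al., 2021).

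Taking $m$ to be the indicator of the rarest action shows that both factors are at least $K$. In a uniformly randomized experiment, $\|m\|_{\tilde\pi}^2$ is replaced by $K^{-1}\sum_a\mathbb E[m(a,X)^2]$, and both equal $K$. This is our benchmark.

The value inflation is a local counterpart of the "size" diagnostic of Ben-Michael et al. (2021). Standard arguments give it the following meaning.

**Proposition 1 (Optimality gap).** Suppose that the distribution of $X$ is known, $m^*\in\mathcal F_d$, $\kappa=\kappa^V_d(\tilde\pi)<\infty$, and $0<\alpha<1/2$.

(a) Let $\tilde\pi\in\Pi$ and $n\ge B=\lceil8\log(|\Pi|/\alpha)\rceil$. There is an empirical model class whose maximin policy $\hat\pi$ satisfies, with probability at least $1-\alpha$,
$$V(\hat\pi)\ge V(\tilde\pi)\quad\text{and}\quad V(\pi^*)-V(\hat\pi)\le6\sqrt{\kappa B/n}.$$

(b) Let $c\equiv0$. There is a class $\Pi=\{\tilde\pi,\pi\}$ for which the following holds for all large $n$. If a procedure has $V(\hat\pi)\ge V(\tilde\pi)$ with probability at least $1-\alpha$ under every model, then under some model $V(\pi^*)-V(\hat\pi)\ge\sqrt{\kappa/n}/28$ with probability at least $1/2-\alpha$.

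Thus the sample size needed for a safe policy to come close to the oracle is proportional to $\kappa_d^V$ in the worst case.

## 3 The Price of Monotonicity

### 3.1 A lower bound for every monotone rule

Our first result places no restriction on the complexity of the baseline. Its constants do not depend on the distribution of the risk factors.

**Theorem 1 (Limits of monotone rules).** Let $K'=2\lfloor K/2\rfloor$. Every monotone $\tilde\pi$ satisfies
$$\kappa_d^V(\tilde\pi)\ge K'\exp\Big(\frac{d^2}{80p}\Big).$$
If $d\ge\max\{2,\log p\}$, it also satisfies
$$\kappa_d^M(\tilde\pi)\ge K'\exp\Big(\frac1{72}\sqrt{\frac{d^3}{p}}\Big).$$

The proof rests on a tradeoff. Suppose that every risk factor is shifted upward in distribution by a small amount $t$. If a monotone rule supports extrapolation at order $d$, the share of lenient recommendations must fall at roughly the rate $e^{-td}$ (Lemma B.3). The rule then carries little information about leniency in the shifted population.

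The square of an order-$d$ model can reproduce such a shift for $t$ up to about $\sqrt{d/p}$, which gives the exponent $\sqrt{d^3/p}$. Policy values discount the shifted population by roughly $e^{-t^2p}$. Maximizing $td-t^2p$ gives the exponent $d^2/p$.

The closest earlier results concern uniformly distributed binary factors. Bshouty and Tamon (1996) show that a monotone Boolean function has Fourier weight $O(\sqrt p/d)$ above degree $d$. This implies an inflation of order at least $d/\sqrt p$. Conversely, Dachman-Soled et al. (2015) construct monotone functions that are close to bounded functions with no Fourier weight up to degree of order $\sqrt p/\log p$. These results anticipate the scale $p^{1/2}$ up to a logarithm, but give neither the exponential rates nor the scale $p^{1/3}$. Indeed, the Fourier tail of the majority rule decays only polynomially.

Other work bounds how much of a polynomial can be concentrated on a set of given probability (Polyanskiy and Samorodnitsky, 2019; Weinberger, 2026), or extrapolates from such a set under small-influence conditions (Kalavasis et al., 2024). Those bounds depend on the set through its probability alone, so they do not compare designs.

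### 3.2 Constructing an informative monotone rule

Consider the stochastic policy that adds standard logistic noise $\xi$ to a score $s(x)$ and compares the sum with cutpoints $\eta_1<\dots<\eta_{K-1}$. Its action probabilities are
$$\bar\pi(x,a)=P\{\eta_a\le s(x)+\xi<\eta_{a+1}\},\qquad \eta_0=-\infty,\quad\eta_K=\infty.$$
Hashing $x$ to generate the noise makes such a policy deterministic (Cotter et al., 2019; Wu et al., 2022), but does not preserve monotonicity. We instead construct noise that cannot reverse the order of comparable cases.

Let $J(x)=\{j:x_j\ge1\}$ be the set of factors that are present, and let $N(x)=|J(x)|$. Fix $0<\lambda\le1$. For each $T\subseteq\{1,\dots,p\}$, draw independent exponential clocks $G_T^+$ and $G_T^-$ with rate $(e^\lambda-1)^{|T|}$. Set
$$W^+(x)=\min_{T\subseteq J(x)}G_T^+,\qquad W^-(x)=\min_{T\cap J(x)=\emptyset}G_T^-,$$
$$\xi(x)=\log\frac{W^-(x)}{W^+(x)}-\lambda\{2N(x)-p\}.$$
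The clocks are drawn once, before deployment. They define the deterministic rule
$$\tilde\pi(x)=\sum_{k=1}^{K-1}\mathbf 1\{s(x)+\xi(x)\ge\eta_k\}.\tag{2}$$

This construction combines the common shocks of Marshall and Olkin (1967) with the random conjunctions of Talagrand (1996), whose noise sensitivity was studied by Mossel and O'Donnell (2003). Racing conjunctions of present factors against conjunctions of absent factors makes each $\xi(x)$ exactly logistic.

**Theorem 2 (Monotone derandomization).** If $s-2\lambda N$ is nondecreasing, the rule in Eqn (2) is monotone. For $0<\delta<1$, with probability at least $1-\delta$ over the clocks,
$$\big|\mathbb E[\{\tilde\pi(X,a)-\bar\pi(X,a)\}q(X)^2]\big|\le2\sqrt{K/\delta}\,\Big(\frac6{\sqrt\nu}\Big)^de^{-\nu\lambda p/12}\,\mathbb E[q(X)^2]$$
for all $a\in\mathcal A$ and all $q\in\mathcal Q_d$.

Once $\lambda p$ exceeds a large multiple of $d+\log(K/\delta)$, the deterministic and stochastic policies have nearly the same population design matrices. Any existing monotone score can be used after adding $2\lambda N$ to it. To obtain the optimal rates, we take
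$$s(x)=2\lambda\{N(x)-\mathbb EN(X)\},\qquad\eta_k=\operatorname{logit}(k/K).\tag{3}$$
Below, $c_\nu$ and $C_\nu$ denote positive constants that depend only on $\nu$.

**Theorem 3 (Attainability).** Suppose that $w=d+\log(Kp)\le c_\nu p$. For a suitable $\lambda$ of order $w/p$, the monotone rule in Eqns (2) and (3) satisfies, with probability at least $1-1/p$,
$$\kappa_d^V(\tilde\pi)\le K\exp\Big\{C_\nu\Big(\frac w{\sqrt p}+\frac{w^2}p\Big)\Big\},\qquad\kappa_d^M(\tilde\pi)\le K\exp\Big(C_\nu w\sqrt{\frac dp}\Big).$$

### 3.3 Two thresholds for the interaction order

Let $\kappa_d^{V*}$ and $\kappa_d^{M*}$ be the smallest inflation factors among all monotone rules.

**Corollary 1 (Price of monotonicity).** Let $K$ be even and $\log(Kp)\le d\le c_\nu p$. Up to factors depending only on $\nu$,
$$\log\frac{\kappa_d^{M*}}K\asymp\sqrt{\frac{d^3}p},\qquad\text{and, if also } d\ge\sqrt p,\qquad\log\frac{\kappa_d^{V*}}K\asymp\frac{d^2}p.$$
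Moreover, for any sequence $d=d(p)$, as $p\to\infty$ with $K$ even and $K,\nu$ fixed,
$$\kappa_d^{V*}\to K\iff d=o(p^{1/2}),\qquad\kappa_d^{M*}\to K\iff d=o(p^{1/3}).$$

For odd $K$, the lower bounds on the inflation lose only the factor $(K-1)/K$.

Between the two thresholds, a monotone rule can match the worst-case precision of an experiment for policy evaluation. Yet every monotone rule then has a direction in the outcome model about which it carries a vanishing fraction of the experiment's information.

Both thresholds are due to monotonicity. If each possible set $J(x)$ is permanently assigned an independent uniform action, the proof of Theorem 2 gives the same inequality with $\lambda=1$ and $\bar\pi\equiv1/K$. For fixed $K$, both inflation factors of this deterministic rule tend to $K$ throughout $d\le c_\nu p$.

## 4 Implications for Point-Based Risk Scores

A *point system* has the form $\tilde\pi(x)=\sum_k\mathbf 1\{\sum_j\vartheta_j(x_j)\ge\eta_k\}$. This includes the integer-weighted scores used in pre-trial risk assessment.

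**Proposition 2 (Limits of point systems).** For every point system, both inflation factors are at least $e^{\nu d/4}/4$. If $d\ge2$, both are also at least $\{\nu(K-2)^2/(4\log K)\}^2$.

These bounds reflect the two difficulties that Ben-Michael et al. (2021) encountered, namely interactions and fine gradations of risk. Neither can be removed by changing the weights or adding risk factors. In contrast, Theorem 3 gives an inflation of $K\{1+o(1)\}$ for any fixed $d$ and $K$ as $p$ grows. With many independent risk factors, both difficulties therefore come from the additive form of the score.

## 5 Discussion

We have determined when a deterministic, monotone rule can stand in for a randomized experiment, and how quickly it loses information when it cannot. Monotonicity permits extrapolation for much richer models than point systems do. Its limit depends on whether the goal is to compare policies or to recover the outcome model.

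The analysis has several limitations. First, actual criminal histories consist of a small number of dependent factors, so our bounds are not numerical statements about any deployed instrument. Second, the optimal rule is specified by exponentially many clocks, and we do not know whether a short formula can replace it. It also departs from the ranking given by $s$ about as often as the stochastic policy it imitates.

Third, the constants in the upper and lower exponents differ. Finally, the lower bound in Proposition 1 is local, and the sample size at which it takes effect can be large. At smaller sample sizes, the restriction $0\le m^*\le1$ may provide additional information. Whether this changes the thresholds at a fixed accuracy remains open.

## Appendix A: Additional theoretical results

Dachman-Soled et al. (2015, Theorem 1.4) construct monotone functions that are $\varepsilon$-approximately resilient to degree $\Omega(\varepsilon\sqrt p/\log p)$, and note that the degree cannot exceed $O(\varepsilon\sqrt p)$. By duality, approximate resilience is equivalent to the conclusion below. Our construction removes the logarithm.

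**Corollary A.1 (Optimal approximate resilience).** There are absolute constants $c,C>0$ with the following property. Let $X$ be uniform on $\{0,1\}^p$ with $p\ge2$, let $C\log p/\sqrt p\le\varepsilon\le1$, and let $d\le c\varepsilon\sqrt p$. Then some monotone $f:\{0,1\}^p\to\{-1,1\}$ satisfies $\mathbb E|f-q|\ge1-\varepsilon$ for every $q\in\mathcal Q_d$.

## Appendix B: Proofs

Let $\mu$ be the law of $X$ and $\|\cdot\|$ the norm of $L^2(\mu)$. Write $g=\sum_Sg_S$ for the orthogonal Hoeffding (ANOVA) decomposition. Then $P_dg=\sum_{|S|\le d}g_S$ is the projection onto $\mathcal Q_d$. We use the following case of the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10):
$$\mathbb E[q^4]\le(9/\nu)^d\|q\|^4\qquad\text{for all }q\in\mathcal Q_d.\tag{B.1}$$

***Proof of Proposition 1.*** (a) Since $\kappa<\infty$, the norm $\|\cdot\|_{\tilde\pi}$ makes $\mathcal F_d$ a Hilbert space. For each $\pi$, there is therefore an $r_\pi\in\mathcal F_d$ with $\|r_\pi\|^2_{\tilde\pi}\le\kappa$ and
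$$\mathbb E[r_\pi(A,X)m(A,X)]=\mathbb E[m(\pi(X),X)]\qquad\text{for all }m\in\mathcal F_d.$$
In particular, $\mathbb E[r_\pi(A,X)]=1$. The variable $\{r_\pi(A,X)-1\}Y$ thus has variance at most $\kappa$. Its mean is $V(\pi)-V(\tilde\pi)$, up to a known cost term.

Estimate this difference by $\hat v_\pi$, using the median of $B$ block means of size $\lfloor n/B\rfloor\ge n/(2B)$. Put $\epsilon=\sqrt{8\kappa B/n}$. By Chebyshev's inequality, each block errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}\le\alpha/|\Pi|$. Hence
$$\widehat{\mathcal M}=\{m\in\mathcal F_d:|V(\pi,m)-V(\tilde\pi,m)-\hat v_\pi|\le\epsilon\text{ for all }\pi\in\Pi\}$$
contains $m^*$ with probability at least $1-\alpha$. On this event, the worst-case improvement of each policy over $\widehat{\mathcal M}$ is at most its true improvement, and is within $2\epsilon$ of it. It equals zero for $\tilde\pi$. The maximizer is therefore safe and has gap at most $2\epsilon$.

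(b) Choose $\pi$ and $m$ with $\|m\|_{\tilde\pi}=1$ and $\mathbb E[m(\pi(X),X)]=\sqrt\kappa$. For $n\ge\|m\|_\infty^2/4$, the models $m_\pm=1/2\pm m/(8\sqrt n)$ take values in $[1/4,3/4]$. Under $m_\pm$, we have $V(\pi)-V(\tilde\pi)=\pm v$, where
$$v\ge\frac{\sqrt\kappa-1}{8\sqrt n}\ge\frac{\sqrt{\kappa/n}}{28}$$
because $\kappa\ge2$. For $|u|\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm u$ is at most $64u^2/3$. The two sample laws thus have divergence at most $1/3$, and total variation distance below $1/2$. A safe procedure returns $\tilde\pi$ with probability at least $1-\alpha$ under $m_-$. It therefore does so with probability at least $1/2-\alpha$ under $m_+$. ∎

**Lemma B.1.** Let $g(x)=\prod_jg_j(x_j)$, where $|\mathbb Eg_j|\le1$ and $\sum_j\operatorname{Var}(g_j)\le\zeta\le d+1$. Then $\|g-P_dg\|^2\le\{e\zeta/(d+1)\}^{d+1}$.

*Proof.* We have $\|g_S\|^2\le\prod_{j\in S}\operatorname{Var}(g_j)$, so
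$$\|g-P_dg\|^2\le\sum_{k>d}\frac{\zeta^k}{k!}\le\Big(\frac\zeta{d+1}\Big)^{d+1}\sum_{k\ge0}\frac{(d+1)^k}{k!}.\qquad∎$$

We next define the upward shift. Let $F_j$ be the distribution function of $X_j$. For $t>0$, draw $\tilde X_j$ independently with distribution function $F_j^t$, and set $X_j'=\max(X_j,\tilde X_j)$. Let $\mu_t$ be the law of $X'$, and define $T_tg(x)=\mathbb E[g(X')\mid X=x]$. For binary factors, this is the one-sided noise operator used by Ahlberg et al. (2014) and, for sharp threshold theorems, by Lifshitz (2020).

Write $X_j=F_j^{-1}(\omega_j)$ with $\omega_j$ uniform. Then $\ell=d\mu_t/d\mu=\prod_j\ell_j$, where $\ell_j=\mathbb E[(1+t)\omega_j^t\mid X_j]$. For $t<1$, Jensen's inequality gives
$$\mathbb E[1/\ell_j]\le\frac1{1-t^2},\qquad\operatorname{Var}(\sqrt{\ell_j})\le1-\frac{1+t}{(1+t/2)^2}\le\frac{t^2}4.\tag{B.2}$$
The derivative of $\ell$ at $t=0$ is $H=\sum_j\mathbb E[1+\log\omega_j\mid X_j]$. It lies in $\mathcal Q_1$, has mean zero, and satisfies $\|H\|^2\le p$.

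**Lemma B.2.** Let $g=\sum_Sg_S$ be the Hoeffding decomposition under $\mu_t$. Then the components of $T_tg$ under $\mu$ satisfy $\|(T_tg)_S\|^2\le(1+t)^{-|S|}\|g_S\|_{\mu_t}^2$.

*Proof.* For one coordinate, we follow the argument of Dembo et al. (2001). If $t=l/k$ is rational, realize $X_j'$ as the maximum of $k+l$ independent variables with distribution function $F_j^{1/k}$, and $X_j$ as the maximum of the first $k$.

A function of $X_j'$ is symmetric in these variables, so its Hoeffding components of any given order $r\ge1$ have equal norms. Conditioning on the first $k$ variables retains a fraction $\binom kr/\binom{k+l}r\le1/(1+t)$ of them. Thus $T_t$ fixes constants and maps mean-zero functions to mean-zero functions, with squared norm at most $1/(1+t)$. Continuity extends this to all $t>0$. Taking tensor products over the coordinates proves the lemma. ∎

**Lemma B.3 (Extrapolation forces a sharp threshold).** Let $\mathcal L$ be a nonempty decreasing set with complement $\mathcal U$, and put $\beta_t=\mu_t(\mathcal L)$ and $\beta_0=\mu(\mathcal L)$. If $(\mathbb Eq)^2\le\gamma\,\mathbb E[\mathbf 1_{\mathcal U}q^2]$ for all $q\in\mathcal Q_d$, then for all $t>0$,
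$$\frac1{\beta_t}-\frac1{\beta_0}\ge\frac{(1+t)^d-1}\gamma.\tag{B.3}$$

*Proof.* Let $h=T_t\mathbf 1_{\mathcal L}$, so that $\mathbb Eh=\beta_t$. Since $X'\ge X$ and $\mathcal U$ is increasing, $h$ vanishes on $\mathcal U$. The Cauchy–Schwarz inequality then gives $\|h\|^2\ge\beta_t^2/\beta_0$. Applying the hypothesis to $P_dh$, which has mean $\beta_t$, gives
$$\|h-P_dh\|^2\ge\mathbb E[\mathbf 1_{\mathcal U}(P_dh)^2]\ge\beta_t^2/\gamma.$$
By Lemma B.2,
$$\beta_t=\|\mathbf 1_{\mathcal L}\|_{\mu_t}^2\ge\sum_S(1+t)^{|S|}\|h_S\|^2\ge\|h\|^2+\{(1+t)^d-1\}\|h-P_dh\|^2.$$
Substitute the two lower bounds and divide by $\beta_t^2$. ∎

***Proof of Theorem 1.*** We may assume that the inflation factors are finite, so that every action is used. Let $k=\lfloor K/2\rfloor$, $\mathcal L=\{\tilde\pi<k\}$, and $\mathcal U=\{\tilde\pi\ge k\}$. Put $\gamma=\kappa_d^V/k\ge2$ and $\Lambda=\kappa_d^M/k\ge2$.

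Each set $\mathcal B\in\{\mathcal L,\mathcal U\}$ covers at least $k$ actions. For any $q\in\mathcal Q_d$, one of them has $\mathbb E[\tilde\pi(X,a)q^2]\le\mathbb E[\mathbf 1_{\mathcal B}q^2]/k$. Applying Eqn (1) with $m(a',x)=\mathbf 1\{a'=a\}q(x)$ and $\pi\equiv a$ yields
$$(\mathbb Eq)^2\le\gamma\,\mathbb E[\mathbf 1_{\mathcal B}q^2],\qquad\|q\|^2\le\Lambda\,\mathbb E[\mathbf 1_{\mathcal B}q^2].\tag{B.4}$$
Hence Eqn (B.3) holds, and it also holds with $\Lambda$ in place of $\gamma$. Reversing the order of every factor exchanges the roles of $\mathcal L$ and $\mathcal U$. In each part below, we may therefore choose which set has the larger probability.

*Value inflation.* Assume $\beta_0\ge1/2$, and put $z=d^2/p$. Divide Eqn (B.3) by $t$ and let $t\downarrow0$. This gives
$$\iota:=\mathbb E[\mathbf 1_{\mathcal U}H]=-\mathbb E[\mathbf 1_{\mathcal L}H]\ge\beta_0^2d/\gamma\ge d/(4\gamma).$$
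Taking $q=1-\iota H/p$ and $\mathcal B=\mathcal U$ in Eqn (B.4),
$$\frac1\gamma\le\frac12-\frac{\iota^2}p\le\frac12-\frac z{16\gamma^2},\qquad\text{so}\qquad\gamma\ge1+\sqrt{1+z/8}.$$
The last expression is concave in $z$, and is at least $2e^{z/80}$ at $z=0$ and $z=40$. Hence $\gamma\ge2e^{z/80}$ for $z\le40$.

For larger $z$, the Cauchy–Schwarz inequality and Eqn (B.2) give $\beta_0^2\le\beta_t\mathbb E[1/\ell]\le\beta_t(1-t^2)^{-p}$. By Eqn (B.3),
$$\gamma\ge\tfrac14(1-t^2)^p\{(1+t)^d-1\}.$$
Take $t=d/(2p)\le1/2$, for which $\log(1+t)\ge0.8t$ and $\log(1-t^2)\ge-1.2t^2$. Then $\gamma\ge(e^{z/10}-1)/4$, which exceeds $2e^{z/80}$ for $z\ge40$.

*Model inflation.* Now assume $\beta_0\le1/2$. Put $t=\sqrt{d/p}/8$ and $y=(1+t)^{d/8}$. Since $t\le1/8$,
$$\sqrt{d^3/p}\,/72\le\log y\le d/64.$$
It suffices to show that $\Lambda\ge2y$. Suppose that $\Lambda<2y$.

Let $g=\sqrt\ell$, so that $\|g\|=1$ and $\|\mathbf 1_{\mathcal L}g\|^2=\beta_t$. By Eqn (B.2) and Lemma B.1 with $\zeta=d/256$, we have $\tau:=\|g-P_dg\|\le(e/256)^{(d+1)/2}$. Eqn (B.4) with $\mathcal B=\mathcal L$ gives
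$$1-\tau\le\|P_dg\|\le\sqrt\Lambda\,\|\mathbf 1_{\mathcal L}P_dg\|\le\sqrt\Lambda(\sqrt{\beta_t}+\tau).$$
Thus $\Lambda\beta_t\ge1-2\epsilon$, where
$$\epsilon:=\tau(1+\sqrt\Lambda)\le(1+\sqrt2)e^{d/128}(e/256)^{(d+1)/2}\le e^{-2d}/4.$$
Combining this with Eqn (B.3) and the inequality $y^8-1\ge4y(y^2-1)$ for $y\ge1$,
$$2y>\Lambda\ge(1-2\epsilon)\Big(2+\frac{y^8-1}{2y}\Big)\ge2(1-2\epsilon)y^2.$$
Hence $2\epsilon>1-1/y$. Since $d\ge2$, we have $\log y\ge1/(26\sqrt p)$, and so $1-1/y\ge1/(27\sqrt p)$. But $d\ge\max\{2,\log p\}$ implies $2\epsilon\le e^{-3}/(2\sqrt p)<1/(40\sqrt p)$, a contradiction. ∎

***Proof of Theorem 2.*** The function $W^+$ is nonincreasing and $W^-$ is nondecreasing, so $\xi+2\lambda N$ is nondecreasing. Adding $s-2\lambda N$ shows that $s+\xi$ is nondecreasing, which proves monotonicity.

By the binomial theorem, $W^+(x)$ and $W^-(x)$ are independent exponential variables with rates $e^{\lambda N(x)}$ and $e^{\lambda\{p-N(x)\}}$. Thus $\xi(x)$ is the log ratio of two independent standard exponentials, which is standard logistic. Writing $\mathbb E_G$ for expectation over the clocks, it follows that $\Delta_a(x)=\tilde\pi(x,a)-\bar\pi(x,a)$ satisfies $\mathbb E_G\Delta_a(x)=0$.

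Let $D(x,y)=|J(x)\triangle J(y)|$. We claim that
$$|\mathbb E_G[\Delta_a(x)\Delta_a(y)]|\le4e^{-\lambda D(x,y)/2}.\tag{B.5}$$
Label the two points so that $|J(y)\setminus J(x)|\ge D/2$. Write $W^+(y)=\min(M_0,M_1)$, where $M_0$ is the minimum over subsets of $J(x)\cap J(y)$, and $M_1$ is the minimum over the other subsets of $J(y)$. Replacing $M_0$ by an independent copy $M_0'$ gives a copy of $W^+(y)$ that is independent of $W^+(x)$.

This copy differs from $W^+(y)$ only if $M_0<M_1$ or $M_0'<M_1$. Each event has probability $e^{-\lambda|J(y)\setminus J(x)|}$. The law of $(W^+(x),W^+(y))$ is therefore within total variation distance $2e^{-\lambda D/2}$ of the product of its marginals. The same argument, applied to complements, covers $W^-$. The two families of clocks are independent, so Eqn (B.5) follows.

Obtain $X^\circ$ from $X$ by resampling each coordinate independently with probability $1/2$. For every function $g$,
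$$\|P_{2d}g\|^2\le4^d\sum_S2^{-|S|}\|g_S\|^2=4^d\,\mathbb E[g(X)g(X^\circ)].$$
Each index belongs to $J(X)\triangle J(X^\circ)$ independently, with probability at least $\nu(1-\nu)\ge\nu/2$. Also, $1-e^{-\lambda/2}\ge\lambda/3$ for $\lambda\le1$. By Eqn (B.5),
$$\mathbb E_G\|P_{2d}\Delta_a\|^2\le4^{d+1}\mathbb E[e^{-\lambda D(X,X^\circ)/2}]\le4^{d+1}e^{-\nu\lambda p/6}.\tag{B.6}$$
Markov's inequality and a union bound show that, with probability at least $1-\delta$, every action satisfies $\|P_{2d}\Delta_a\|\le2^{d+1}\sqrt{K/\delta}\,e^{-\nu\lambda p/12}$. Finally, $q^2$ has interaction order at most $2d$. By Eqn (B.1),
$$|\mathbb E[\Delta_aq^2]|\le\|P_{2d}\Delta_a\|\,\|q^2\|\le(3/\sqrt\nu)^d\,\|P_{2d}\Delta_a\|\,\|q\|^2.\qquad∎$$

***Proof of Theorem 3.*** Let $R=N(X)-\mathbb EN(X)$. The cutpoints in Eqn (3) divide the logistic distribution into $K$ equally likely intervals, and its log density is 1-Lipschitz. Hence
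$$\bar\pi(X,a)\ge K^{-1}e^{-2\lambda|R|}.\tag{B.7}$$
Since $\mathbb E|R|\le\sqrt p/2$, the bounded differences inequality gives, for $\theta>0$,
$$\mathbb Ee^{\theta|R|}\le\exp(\theta\sqrt p/2+\theta^2p/8).\tag{B.8}$$

Let $q\in\mathcal Q_d$ with $\|q\|=1$. Jensen's inequality under the density $q^2$, followed by the Cauchy–Schwarz inequality, gives
$$\theta\,\mathbb E[q^2|R|]\le\log\mathbb E[q^2e^{\theta|R|}]\le\tfrac12\log\mathbb E[q^4]+\tfrac12\log\mathbb Ee^{2\theta|R|}.$$
With $\theta=\sqrt{d/p}$, Eqns (B.1) and (B.8) yield $\mathbb E[q^2|R|]\le C_1\sqrt{dp}$, where $C_1=\log(9/\nu)$. By Eqn (B.7) and Jensen's inequality again,
$$\mathbb E[\bar\pi(X,a)q^2]\ge K^{-1}\exp(-2C_1\lambda\sqrt{dp}).\tag{B.9}$$

Set $\lambda=C_0w/p$, where $C_0$ depends only on $\nu$ and is large enough that
$$e^{\nu C_0w/24}\ge4(Kp)^{3/2}(6/\sqrt\nu)^d.$$
Then choose $c_\nu$ small enough that $\lambda\le1$ and $2C_1\sqrt{d/p}\le\nu/24$. With $\delta=1/p$, the error in Theorem 2 is at most $1/(2p)$ times the right side of Eqn (B.9). Consequently, for all $a$ and all $q\in\mathcal Q_d$,
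$$\mathbb E[\tilde\pi(X,a)q^2]\ge e^{-1/p}\,\mathbb E[\bar\pi(X,a)q^2].\tag{B.10}$$
Eqns (B.9) and (B.10) give $\kappa_d^M\le K\exp(1/p+2C_1\lambda\sqrt{dp})$.

For any $\pi$ and $m\in\mathcal F_d$, the Cauchy–Schwarz inequality gives
$$\{\mathbb E[m(\pi(X),X)]\}^2\le\mathbb E\Big[\frac1{\bar\pi(X,\pi(X))}\Big]\sum_a\mathbb E[\bar\pi(X,a)m(a,X)^2].$$
By Eqns (B.7), (B.8), and (B.10), $\kappa_d^V\le K\exp(1/p+\lambda\sqrt p+\lambda^2p/2)$. Substituting $\lambda=C_0w/p$ completes the proof. ∎

***Proof of Corollary 1.*** In the stated range, $w\le2d$, and $d\ge2$ if $c_\nu$ is small. The rates follow from Theorems 1 and 3. For the limits, the exponents in Theorem 3 tend to zero when $d=o(p^{1/2})$ and $d=o(p^{1/3})$, respectively. Otherwise, the corresponding exponent in Theorem 1 is bounded away from zero along a subsequence, on which $d\ge\max\{2,\log p\}$ eventually holds. ∎

***Proof of Proposition 2.*** Both inflation factors are at least $(\mathbb Eq)^2/\mathbb E[\tilde\pi(X,a)q^2]$ for any $q\in\mathcal Q_d$ and any action $a$. A constant score gives infinite inflation. We may therefore center each $\vartheta_j$ and scale $Z=\sum_j\vartheta_j(X_j)$ to have variance one.

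After possibly changing the sign of $Z$, one of the extreme actions, say $a$, is used only where $Z\le0$. Choose $\theta>0$ such that $\psi:=\log\mathbb Ee^{\theta Z}=\nu(d+1)/e^2$. Write $g=e^{\theta Z-\psi}=\prod_jg_j$ with $\mathbb Eg_j=1$. Let $\rho_j$ be the law of $X_j$, and let $\rho_j'=g_j\rho_j$. By Pinsker's inequality,
$$\operatorname{Var}(g_j)\le\frac{\|\rho_j'-\rho_j\|_1^2}{2\nu}\le\frac{\mathrm{KL}(\rho_j\,\|\,\rho_j')}\nu=\frac{\log\mathbb Ee^{\theta\vartheta_j(X_j)}}\nu.$$
Lemma B.1 with $\zeta=(d+1)/e^2$ gives $\|g-P_dg\|\le e^{-(d+1)/2}\le e^{-\psi}$. Also, $g\le e^{-\psi}$ wherever $a$ is used. So $q=P_dg$ has mean one and $\mathbb E[\tilde\pi(X,a)q^2]\le4e^{-2\psi}\le4e^{-\nu d/4}$.

For the second bound, let $K\ge3$ and $L^2=4\log K/\nu$. The squared range of $\vartheta_j$ is at most $2\operatorname{Var}(\vartheta_j)/\nu$. Hoeffding's inequality thus bounds both $P(Z\ge L)$ and $P(Z\le-L)$ by $K^{-4}$. If a cutpoint lies outside $[-L,L]$, then $q=1$ gives an inflation of at least $K^4$, which suffices. Otherwise, some action is confined to an interval with center $z_0$ and half-width at most $L/(K-2)$. Then $q=(Z-z_0)^2\in\mathcal Q_2$ has mean at least one, and gives an inflation of at least $(K-2)^4/L^4$. ∎

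***Proof of Corollary A.1.*** Use Eqns (2) and (3) with $K=2$ and $\lambda=\varepsilon/(2\sqrt p)$. Let $f=2\tilde\pi-1$ and $\bar f=\mathbb E_Gf=\tanh(\lambda R)$. The function $g=(f-\bar f)/(1+|\bar f|)$ satisfies $|g|\le1$ and $\mathbb E[fg]\ge1-2\mathbb E|\bar f|\ge1-\varepsilon/2$.

Since $g=2\Delta_1/(1+|\bar f|)$, Eqns (B.5) and (B.6) hold for $g$ with an extra factor of 4. Fix clocks for which $\|P_dg\|\le2^{d+2}e^{-\lambda p/24}$.

If $\mathbb E|q|>2$, then $\mathbb E|f-q|>1$. Otherwise, Hölder's inequality and Eqn (B.1) give $\|q\|\le18^{d/2}\,\mathbb E|q|\le2\cdot18^{d/2}$. Therefore
$$\mathbb E|f-q|\ge\mathbb E[(f-q)g]\ge1-\varepsilon/2-8\cdot9^de^{-\varepsilon\sqrt p/48}.$$
The last term is at most $\varepsilon/2$ when $c$ is small and $C$ is large. ∎
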